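# Commons and shadow prices—When the last fish in a shared lake can be worth infinity and when no equilibrium can save it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sole owner values the last fish in a lake at infinity if the intrinsic growth rate $r$ exceeds the discount rate $\rho$. This paper finds the corresponding threshold for a shared lake. The model is a linear fishery with Brownian noise and any number of harvesters with arbitrary effort capacities. Harvesters observe only the stock and may use any pure strategy that depends on its history. The threshold is $\rho+\delta$, where $\delta$ is an explicit function of the capacities. First, if $\rho<r\le\rho+\delta$, the value per fish is bounded in every Nash equilibrium at every positive noise level. If $r/\rho$ also exceeds an explicit constant, equal to the number of harvesters when capacities are distinct, the stock tends to zero almost surely. Second, if $r>\rho+\delta$, the fleet has overcapacity and the noise is small, there is an equilibrium in which fishing stops at low stocks, shadow prices go to infinity as the stock goes to zero, and the stock survives.

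*JEL classifications:* C73, Q22, Q57

*Keywords:* Common property, Extinction, Fisheries, Imperfect monitoring, Shadow prices

## 1. Introduction

Resource economics has two classical explanations of extinction: impatience and common property. The first has a precise form. In the basic fishery model, a sole owner conserves the stock if its intrinsic growth rate $r$ exceeds the discount rate $\rho$ (Clark, 1973). Nævdal (2016) shows that the shadow price then goes to infinity as the stock goes to zero, and Nævdal and Skonhoft (2018) derive a moratorium at low stocks under weak conditions. Mitra and Roy (2006) study the sole owner under uncertainty.

The second explanation is harder to make precise, because a shared resource can have many equilibria. A destructive race may be one of them (Clark, 1980), but there may be a continuum of Markov equilibria (Dockner and Sorger, 1996), and threats may support restraint (Benhabib and Radner, 1992; Hannesson, 1997). Mitra and Sorger (2014) obtain an exact extinction condition for one symmetric Markov equilibrium in a tractable example. Ekström and Lindensjö (2021) construct threshold equilibria for a diffusion with bounded extraction rates. These results do not tell us when *every* equilibrium destroys the resource.

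The present paper takes up that question for the linear fishery, with catch proportional to effort and stock, when harvesters observe only a noisy stock. Group the harvesters into types by capacity, so that $n_j$ of them have capacity $\bar u_j$. Let $\delta>0$ be the unique solution of

$$\sum_j\left(n_j-\frac{\delta}{\bar u_j}\right)^+=1. \tag{1}$$

Let $N$ be the number of harvesters if all capacities are distinct, and total capacity divided by the smallest capacity otherwise. Two results are derived for equilibria in pure, history-dependent strategies.

1. If $\rho<r\le\rho+\delta$, the fishery is worth at most $N$ times the market value of the stock. This holds in every equilibrium and at every positive noise level. If also $r>N\rho$, the stock tends to zero almost surely (Propositions 1 and 2).
2. Suppose that $r>\rho+\delta$ and that the fleet has overcapacity, as defined in Eq. (9), so that a race to extinction is an equilibrium. For all sufficiently small noise there is another equilibrium in which the last fish is worth infinity to every harvester and the stock survives (Proposition 3).

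Thus, with overcapacity, small noise and $r>N\rho$, some equilibrium saves the stock if and only if $r>\rho+\delta$. To my knowledge, no exact condition of this kind covering all history-dependent equilibria has been given before.

For $n$ identical harvesters, $\delta=(n-1)\bar u$. For two different harvesters, $\delta=\bar u_1\bar u_2/(\bar u_1+\bar u_2)$. Take $r=1$ and $\rho=0.05$, as in Nævdal's illustration. Two harvesters with capacity 1.5 each destroy the stock in every equilibrium. If one capacity is *raised* to 2, they can save it when noise is small. With capacities 2 and 2.5, they again cannot.

The obstacle is that one signal must discipline everybody, as in Holmström (1982) and Sannikov and Skrzypacz (2007). Folk theorems with imperfect monitoring (Fudenberg et al., 1994; Bernard and Frei, 2016) rely on distinguishing one player's deviation from another's, which is impossible here. The proofs borrow the martingale description of incentives from Sannikov (2007) and the idea of moving promised payoffs along tangent planes from Fudenberg et al. (1994).

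## 2. The shared lake—what a harvester's shadow price is

There are $n\ge2$ harvesters. Harvester $i$ chooses effort $u_i\in[0,\bar u_i]$, where $\bar u_i>0$, and catches $u_iX$. Write $U=\sum_i u_i$ and $\bar U=\sum_i\bar u_i$. The stock follows

$$dX=(G(X)-UX)\,dt+\sigma X\,dB,\qquad X_0>0,\quad\sigma>0. \tag{2}$$

We assume that $G$ is continuously differentiable, $G(0)=0$, $G'\le G'(0)=r$, and $g(x)=G(x)/x\to-\infty$ as $x\to\infty$. Logistic growth is an example. Throughout, $r>\rho>0$ and $a=r-\rho$. Extinction means $X_t\to0$.

A strategy is a predictable function of the history of $X$. A profile determines the law of $X$ by Girsanov's theorem, and the laws of different profiles are equivalent on finite horizons. Harvesting is costless and the price is one, so the continuation value of harvester $i$ is

$$V_i(t)=E_t\int_t^\infty e^{-\rho(t'-t)}u_i(t')X_{t'}\,dt'. \tag{3}$$

An *equilibrium* is a profile in which no harvester can raise $V_i(0)$ by changing strategy.

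The letter $C$ denotes constants that may change from line to line. For every profile, every $T$ and every $p\ge1$,

$$E\sup_{t\le T}X_t^p<\infty,\qquad \sup_tEX_t^p<\infty,\qquad 0\le V_i\le C(1+X). \tag{4}$$

These bounds hold because $g\le r$, the drift of $X^p$ is at most $C-X^p$, and $G$ is bounded above, respectively.

**Lemma 1.** For every profile there are predictable processes $\mu_i$ such that

$$dV_i=(\rho V_i-u_iX)\,dt+\mu_i\sigma X\,dB. \tag{5}$$

Any solution of Eq. (5) with $|V_i|\le C(1+X)$ is the continuation value. The profile is an equilibrium if and only if, for every $i$ and almost everywhere,

$$\mu_i<1\Rightarrow u_i=\bar u_i,\qquad \mu_i>1\Rightarrow u_i=0. \tag{6}$$

**Proof.** Martingale representation is preserved by Girsanov transformations, which gives Eq. (5). Integrating Eq. (5) and using Eq. (4) gives the second claim.

Under a deviation $u_i'$, the nonnegative process $\int_0^te^{-\rho t'}u_i'X\,dt'+e^{-\rho t}V_i(t)$ has drift $e^{-\rho t}(1-\mu_i)(u_i'-u_i)X$. If Eq. (6) holds, it is a supermartingale and the deviation does not pay. Otherwise choose $u_i'$ to maximize the drift. By Eq. (4), the process is then a submartingale whose expectation rises above $V_i(0)$ and converges to the payoff from deviating. □

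We call $\mu_i$ the shadow price of harvester $i$. When $V_i$ is a smooth function of the stock, $\mu_i$ is its derivative.

Put $y=\ln x$, and let a dot denote $d/dy$, so that $\dot f=xf'$. For a constant total effort $U$, define

$$L_Uf=\tfrac12\sigma^2\ddot f+\left(g-U-\tfrac12\sigma^2\right)\dot f-\rho f. \tag{7}$$

Suppose $\bar U>a$ and put $k=1/(\bar U-a)$. If everybody always fishes at capacity, then $V_i=\bar u_iw(X)$, where $w(x)$ is the expected discounted stock. Appendix A shows that

$$L_{\bar U}w=-x,\qquad w(0+)=0,\qquad 0<w'\le k,\qquad w'(0+)=k. \tag{8}$$

By Lemma 1, this race is an equilibrium if $k\bar u_i\le1$ for all $i$. The fleet has *overcapacity* if

$$\bar U>r\qquad\text{and}\qquad \bar U-\bar u_i>a\ \text{ for all } i. \tag{9}$$

The second condition says that $k\bar u_i<1$. The first ensures that the race ends in extinction.

## 3. How competition caps the value of the last fish—why no equilibrium saves it

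Index the types by $j=1,\dots,J$ and put

$$\lambda_j=(n_j-a/\bar u_j)^+.$$

Then $r\le\rho+\delta$ if and only if $\sum_j\lambda_j\ge1$. To interpret the weights, suppose type $j$ had the lake to itself and always fished at capacity. Each member would then value a fish at $1/\lambda_j$ when the stock is low. Thus $\sum_j\lambda_j<1$ means that some lottery over exclusive access makes a fish in the water worth more than its price to everybody.

If $\bar U-\bar u_i<a$ for some $i$, then the weight of $i$'s type is below one and all other weights vanish. Hence $r\le\rho+\delta$ implies $\bar U-\bar u_i\ge a$ for all $i$, and the race is an equilibrium. To control all other equilibria, we use a comparison principle.

**Lemma 2.** Under a given profile, let $dZ=\alpha\,dt+\beta\,dB$, where $Z\le C(1+X)$ and $\alpha\ge\rho Z-C|\beta|$. Then $Z\le0$ at all times.

**Proof.** Choose $p\ge3$ with $C^2/(p-1)\le\rho$. On $\{Z>0\}$, the drift of $(Z^+)^p$ is at least

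$$pZ^{p-1}(\rho Z-C|\beta|)+\tfrac12p(p-1)Z^{p-2}\beta^2\ \ge\ \tfrac12p\rho Z^p.$$

By Eq. (4), $e^{-p\rho t/2}(Z_t^+)^p$ is a nonnegative submartingale whose expectation tends to zero. It therefore vanishes. □

**Lemma 3.** Let $\bar U>a$. In every equilibrium and for all harvesters $i$ and $l$,

$$\bar u_iw(X)\le V_i\le\max\{1,\bar u_i/\bar u_l\}\,V_l.$$

**Proof.** Take $Z=\bar u_iw(X)-V_i$, for which $\beta=\sigma X(\bar u_iw'-\mu_i)$. By Eqs. (5) and (8),

$$\alpha=\rho Z+\bar u_i(\bar U-U)Xw'-(\bar u_i-u_i)X\ \ge\ \rho Z+(\bar u_i-u_i)(\bar u_iw'-1)X.$$

If $u_i<\bar u_i$, then $\mu_i\ge1$. The last term is therefore at least $-\bar u_i|\beta|/\sigma$, and Lemma 2 gives the first inequality.

For the second, put $\kappa=\max\{1,\bar u_i/\bar u_l\}$ and $\bar c=\rho^{-1}\sup_x(G(x)+\bar Ux)$. For $\varepsilon>0$, take $Z=V_i-\kappa V_l-\varepsilon(X+\bar c)$. Then

$$\alpha\ge\rho Z-(u_i-\kappa u_l)X,\qquad \beta=\sigma X(\mu_i-\kappa\mu_l-\varepsilon).$$

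If $u_i>\kappa u_l$, then $u_i>0$ and $u_l<\bar u_l$. Hence $\mu_i\le1\le\kappa\mu_l$ and $|\beta|\ge\varepsilon\sigma X$. Apply Lemma 2 and let $\varepsilon\to0$. □

In particular, harvesters of the same type $j$ have a common value $V_j$, and therefore a common shadow price $\mu_j$.

**Proposition 1.** Assume that $r\le\rho+\delta$. For every $\sigma>0$ and in every equilibrium, the sum $S$ of all harvesters' values satisfies $S\le NX$ at all times.

**Proof.** We first show that

$$\sum_j\lambda_jV_j\le X. \tag{10}$$

Let $U_j$ be the total effort of type $j$, and put $Q=\sum_j(1-\lambda_j/n_j)U_j$. Every term of $Q$ is nonnegative. For $0<\varepsilon\le1/2$, take

$$Z=\sum_j\lambda_jV_j-(1-\varepsilon)X-\varepsilon\bar c.$$

Averaging Eq. (5) within each type gives

$$\alpha=\rho Z+\varepsilon\rho\bar c+\left[Q-\varepsilon U+(1-\varepsilon)(\rho-g)\right]X\ \ge\ \rho Z+(Q-a)X.$$

The inequality uses the definition of $\bar c$ and the bound $(1-\varepsilon)(\rho-g)\ge-a-\varepsilon g$, which follows from $g\le r$.

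There are two cases. If some type with $\lambda_j>0$ has $\mu_j<1$, all its members fish at capacity, and $Q\ge(n_j-\lambda_j)\bar u_j=a$. Otherwise,

$$\beta=\sigma X\Big(\sum_j\lambda_j\mu_j-1+\varepsilon\Big)\ge\varepsilon\sigma X.$$

In both cases $\alpha\ge\rho Z-a|\beta|/(\varepsilon\sigma)$. Lemma 2 gives Eq. (10) as $\varepsilon\to0$.

By Lemma 3, the smallest type has the smallest value. That value is at most $X$, by Eq. (10). Lemma 3 then gives $S\le X\bar U/\min_j\bar u_j$. If all capacities are distinct, both $\lambda_j$ and $V_j$ are nondecreasing in capacity, and Chebyshev's sum inequality gives $S/n\le\sum_j\lambda_jV_j\le X$. □

The bound on value determines the fate of the stock.

**Proposition 2.** Assume that $N\rho<r\le\rho+\delta$. For every $\sigma>0$, every initial stock and every equilibrium, $X_t\to0$ almost surely.

**Proof.** Effort cancels from the drift of $S-X$, which is $\rho S-G(X)$. By Lemma 3 and Proposition 1, $\bar Uw(X)\le S\le NX$. Since $\bar Uk>1$ and $N\rho<r$, there are $c\in(0,1)$ and $x_2>0$ such that, whenever $X\le x_2$,

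$$cX\le S-X\le NX,\qquad \rho S-G(X)\le-cX.$$

Put $x_1=cx_2/(2N)$, and start from a stopping time at which $X\le x_1$. Until the stock reaches $x_2$, the process $S-X+c\int X\,dt$ is a nonnegative supermartingale. The conditional probability of reaching $x_2$ is thus at most $Nx_1/(cx_2)=1/2$. If $x_2$ is never reached, then $S-X$ converges and $\int X\,dt<\infty$, which forces $X\to0$.

It remains to show that the stock always falls to $x_1$ again. The scale function of the unharvested diffusion is increasing and tends to infinity as $x\to\infty$. Evaluated at $X$, it is a local supermartingale under any profile. If the stock stayed above $x_1$ forever, it would therefore converge to a finite positive limit. This is impossible, since $\ln X$ would have bounded drift and constant positive volatility.

The stock thus makes repeated attempts to recover, and each is its last with conditional probability at least one half. □

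## 4. How taking turns restores an infinite shadow price—why the threshold is exact

In this section $r>\rho+\delta$ and Eq. (9) holds. We construct an equilibrium in which nobody fishes at low stocks and everybody fishes at high stocks. In between, the history determines who fishes. Promised payoffs are kept inside a thin ellipsoid that moves with the stock.

Members of a type will act alike, so vectors belong to $\mathbb R^J$. Write $\bar u=(\bar u_j)$ and $\mathbf 1=(1,\dots,1)$. A *pattern* is a vector $e$ with $e_j\in\{0,\bar u_j\}$, and its total effort is $U(e)=\sum_jn_je_j$. A pair $(e,\mu)$ is *compatible* if it satisfies Eq. (6). While a pair is in use, Eq. (5) reads

$$dV=(\rho V-eX)\,dt+\mu\left[dX-(G(X)-U(e)X)\,dt\right]. \tag{11}$$

Everybody can compute $V$ from the history of the stock.

Consider ellipsoids $W(y,\xi)=W_0(y)+M(y)\xi$, $|\xi|\le1$. Here $W_0$ and $M$ are $C^3$, the matrix $M$ is invertible, and $|W|\le C(1+x)$. If $V=W(\ln X,\xi)$, Itô's formula gives $d\xi=D\,dt+\sigma\eta\,dB$, where

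$$\eta=M^{-1}(x\mu-\dot W),\qquad D=-M^{-1}\left(ex+L_{U(e)}W+\sigma^2\dot M\eta\right). \tag{12}$$

Derivatives of $W$ are taken at fixed $\xi$. The next lemma is a viability result in the spirit of Aubin and Da Prato (1990), arranged to produce pure strategies.

**Lemma 4.** Suppose that each $(y,\xi)$ with $|\xi|=1$ is assigned a compatible pair such that

$$\xi\cdot\eta=0,\qquad 2\xi\cdot D+\sigma^2|\eta|^2\le0, \tag{13}$$

and that $\mu$ is bounded when $y$ is bounded. Then, from every initial stock, there is an equilibrium whose values stay in the ellipsoids. At each time it uses a pair assigned to a point with $|y-\ln X|\le3$.

**Proof.** Start at $\xi=0$ and write $z=1-|\xi|^2$. Fix a dense sequence of points $(y,\xi)$ with $|\xi|=1$. At each revision, let $z^*$ be the current value of $z$, and select the first point of the sequence within distance $2z^*$ of the current state $(\ln X,\xi)$. Use its pair in Eq. (11) until the state has moved a distance $z^*/4$, and then revise.

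Between revisions $z\ge z^*/2$, and the state is within $9z^*/4\le5z$ of the selected point. Moreover,

$$dz=-(2\xi\cdot D+\sigma^2|\eta|^2)\,dt-2\sigma\,\xi\cdot\eta\,dB.$$

For a fixed pair, these coefficients are locally Lipschitz in the state. By Eq. (13), while $\ln X$ stays in a bounded set, $z$ has drift at least $-Cz$ and volatility at most $Cz$ in absolute value. Hence $\ln z$ has drift bounded below and bounded volatility. These bounds also hold under the law of the unharvested stock, under which we carry out the construction.

If revisions accumulated at a finite time, $z$ would therefore stay bounded away from zero. The state would also converge, since its coefficients are bounded. This contradicts the revision rule. The strategies are thus defined for all time, and Lemma 1 shows that they form an equilibrium. □

We first build the ellipsoids for the limiting model with $g=r$ and $\sigma=0$. Define

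$$\mathcal Rh=r\dot h-\rho h,\qquad \mathcal Fh=x+(r-\bar U)\dot h-\rho h.$$

These operators correspond to everybody resting and everybody fishing. Put $\theta=\rho/r$ and $\nu=\rho/(\bar U-r)$. Then $\mathcal R$ vanishes on multiples of $x^\theta$, and $\mathcal F$ vanishes on $kx$ plus multiples of $x^{-\nu}$.

**Lemma 5.** There are an interval $I=[y_a,y_b]$ with $y_a<0<y_b$, and smooth positive functions $\omega$ and $h^+>h^-$ on $\mathbb R$, with the following properties.

(a) On a neighborhood of $(-\infty,y_a]$, $\omega=k_0x^\theta$ and $h^\pm=(A\pm x)x^\theta$. The constant $A$ may be taken arbitrarily large with $k_0$ fixed.

(b) On a neighborhood of $[y_b,\infty)$, $\omega=kx$ and $h^\pm=kx+(A'\pm\ell)x^{-\nu}$. Here $\ell=\ell_0+\ell_1/x<A'$, the constants $\ell_0,\ell_1$ are positive, and $k\bar u_j+\ell_1(\bar u_j+1)<1$ for all $j$.

(c) On $I$, $\mathcal R\omega$ and $\mathcal F\omega$ are nonnegative and never both zero.

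(d) At each point of $I$ and for each sign, at least one of the following holds:

- (d1) $\pm\mathcal Rh^\pm>0$, and $\bar u_j\dot h^\pm>x$ for all $j$;
- (d2) $\pm\mathcal Fh^\pm>0$, and $\bar u_j\dot h^\pm<x$ for all $j$;
- (d3) for the upper sign, $(r-\delta)\dot h^+>\rho h^+$; for the lower sign, $\mathcal Rh^-<0$ and $\mathcal Fh^-<0$.

The functions are constructed in Appendix B. For a small $\varepsilon>0$, the two tips of the ellipsoid will be

$$W^\pm=h^\pm d-\varepsilon\omega\mathbf 1,\qquad d=\bar u+\varepsilon\mathbf 1.$$

From now on, $\lambda$ denotes a unit vector, to be thought of as an outward normal. Define

$$\Delta=\lambda\cdot(\dot W/x-\mathbf 1),\qquad \Gamma_e=\lambda\cdot\left(ex+(r-U(e))\dot W-\rho W\right). \tag{14}$$

If $\lambda$ is a positive multiple of $M^{-\top}\xi$, the first condition in Eq. (13) is $\lambda\cdot(\mu-\mathbf 1)=\Delta$. In the limiting model, the second is $\Gamma_e\ge0$.

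Call a pattern *positive* if some type with $\lambda_j>0$ rests or some type with $\lambda_j<0$ fishes. Call it *negative* if some type with $\lambda_j>0$ fishes or some type with $\lambda_j<0$ rests. A pattern may be both. Setting $\mu_j=1+\Delta/\lambda_j$ for that type, and all other shadow prices equal to one, meets the first condition. The resulting pair is compatible for a positive pattern when $\Delta\ge0$, and for a negative pattern when $\Delta\le0$.

Say that $\lambda$ is *good* at $(x,W,\dot W)$ if both of the following hold:

- if $\Delta\ge0$, some positive pattern has $\Gamma_e>0$;
- if $\Delta\le0$, some negative pattern has $\Gamma_e>0$.

Goodness is an open condition on $(x,\lambda,\lambda\cdot W,\lambda\cdot\dot W)$. Near a compact set of good points, a finite cover gives choices with $\mu$ bounded and $\Gamma_e$ bounded away from zero.

**Lemma 6.** For small $\varepsilon>0$ and all $y\in I$, every $\lambda$ with $\pm\lambda\cdot d\ge0$ is good at $W^\pm$.

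**Proof.** Write $h=h^\pm$, $\gamma=\lambda\cdot d$ and $\tau=\lambda\cdot\mathbf 1$. Then

$$\Gamma_0=\gamma\,\mathcal Rh-\varepsilon\tau\,\mathcal R\omega,\qquad \Gamma_{\bar u}=\gamma\,\mathcal Fh-\varepsilon\tau\,\mathcal F\omega. \tag{15}$$

By compactness, at each point of $I$ one alternative in (d) holds with a uniform margin. In particular, $\max\{\gamma\mathcal Rh,\gamma\mathcal Fh\}\ge c_0|\gamma|$ for some $c_0>0$. Fix $K$ with $\mathcal R\omega+\mathcal F\omega\le Kc_0$ on $I$.

*Case 1: $\lambda$ has entries of both signs.* The patterns $0$ and $\bar u$ are then both positive and negative. By Eq. (15) and (c), one of them has $\Gamma_e>0$ if $\tau<0$, or if $\tau\ge0$ and $|\gamma|>K\varepsilon\tau$. Two possibilities remain.

Suppose $\tau>0$ and $|\gamma|\le K\varepsilon\tau$. Then $\lambda\cdot W$ and $\lambda\cdot\dot W$ are $O(\varepsilon\tau)$, so $\Delta<0$. Let only a type with the largest $\lambda_j$ fish. This pattern is negative, and $\Gamma_e\ge x\bar u_j\tau/J-O(\varepsilon\tau)>0$.

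Suppose $\tau=\gamma=0$. Then $\Gamma_e=x\lambda\cdot e$, and $\lambda$ is orthogonal to both $\mathbf 1$ and $\bar u$. Since types have different capacities, $\lambda$ has at least three nonzero entries. If two are positive, let only one of these two types fish. Otherwise two are negative, and we let only one of those two types rest. Either pattern is both positive and negative and has $\Gamma_e>0$.

*Case 2: $\lambda\le0$.* We are at the lower tip, and $W$ and $\dot W$ differ from $h\bar u$ and $\dot h\bar u$ by $O(\varepsilon)$. The pattern $0$ is negative and $\bar u$ is positive. Under (d1), $\Delta<0$ and $\Gamma_0>0$. Under (d2), $\Delta>0$ and $\Gamma_{\bar u}>0$. Under (d3), both $\Gamma_0$ and $\Gamma_{\bar u}$ are positive.

*Case 3: $\lambda\ge0$.* We are at the upper tip, with the same approximation. Now $0$ is positive and $\bar u$ is negative. Under (d1), $\Delta>0$ and $\Gamma_0>0$. Under (d2), $\Delta<0$ and $\Gamma_{\bar u}>0$.

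Under (d3) we have $\Gamma_0>0$, so it remains to find a negative pattern when $\Delta\le0$. In that case $p=\lambda\cdot\dot W/x$ lies in $(0,\tau]$. Some type with $\lambda_j>0$ satisfies

$$\lambda_j/p\ge n_j-\delta/\bar u_j,$$

since otherwise summing and using Eq. (1) would give $\tau/p<1$. Let only this type fish. The pattern is negative, and

$$\Gamma_e=x\bar u_j(\lambda_j-n_jp)+\lambda\cdot(r\dot W-\rho W)\ \ge\ \lambda\cdot\left((r-\delta)\dot W-\rho W\right)>0.\qquad\square$$

The last step shows why the same $\delta$ appears in both halves of the paper. When shadow prices are too low to restrain everybody, some type must be allowed to fish, and $\delta$ is the largest loss of growth that this can force.

**Proposition 3.** Assume that $r>\rho+\delta$ and that Eq. (9) holds. There is $\sigma_0>0$ such that, for every $\sigma\in(0,\sigma_0)$ and every initial stock, some equilibrium has the following properties.

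(i) For some $x_*,c>0$, whenever $X\le x_*$ nobody fishes and, for every harvester,
$$\min\{\mu_i,\ V_i/X\}\ge cX^{-(1-\rho/r)/2}.$$

(ii) $\sup_tE[1/X_t]<\infty$. In particular, extinction has probability zero.

**Proof.** *Step 1: the ellipsoids.* Fix the functions of Lemma 5 with $A$ large, and then fix $\varepsilon\le1$ as in Lemma 6. Put $h^0=(h^++h^-)/2$ and $h^1=(h^+-h^-)/2$. Let $\chi$ be a smooth positive function equal to $x^\theta$ near $(-\infty,y_a]$ and to $x^{-\nu}$ near $[y_b,\infty)$. Let $P$ map $\mathbb R^{J-1}$ isometrically onto $d^\perp$. For $\xi=(\xi_1,\xi')$ and $0<b\le1$, set

$$W(y,\xi)=(h^0+\xi_1h^1)\,d-\varepsilon\omega\mathbf 1+b\chi P\xi'. \tag{16}$$

At a boundary point with outward normal $\lambda$, the vector $\xi$ is a positive multiple of $(h^1\gamma,\ b\chi P^\top\lambda)$, where $\gamma=\lambda\cdot d$. Thus $\xi_1$ has the sign of $\gamma$, and $|\gamma|(1-|\xi_1|)\le b\chi/h^1$.

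Uniformly on $I$, the numbers $\lambda\cdot W$ and $\lambda\cdot\dot W$ are therefore within $O(b)$ of their values at the corresponding tip. By Lemma 6 and compactness, we can fix $b$ so small that the normal is good at every boundary point over $I$. We also take $b<(A'-\ell(y_b))\min_j\bar u_j$.

*Step 2: noise and density dependence.* Measure the stock and payoffs in units of size $s$. This only replaces $g(x)$ by $g(sx)$. In these units, let $\psi$ be a positive increasing solution of $L_0\psi=0$, and $\varphi$ a positive decreasing solution of $L_{\bar U}\varphi=0$, with $\psi(1)=\varphi(1)=1$.

In the outer formulas for $h^\pm$, $\omega$ and $\chi$, replace $x^\theta$, $x^{-\nu}$ and $kx$ by $\psi$, $\varphi$ and $w$. Use fixed smooth cutoffs just inside $I$ to return to the original formulas. By Appendix A, as $(s,\sigma)\to(0,0)$ the modified $W$ and $\dot W$ converge uniformly on $I$ to those of Step 1, and $\sigma^2\ddot W\to0$.

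For small $s$ and $\sigma$, goodness thus provides compatible pairs over $I$ with $\xi\cdot\eta=0$, with $\eta$ uniformly bounded and with $\Gamma_e$ uniformly positive. By Eq. (12),

$$2\xi\cdot D+\sigma^2|\eta|^2=-2\,|M^{-\top}\xi|\,\Gamma_e+o(1)<0.$$

Hence Eq. (13) holds on $I$.

*Step 3: low and high stocks.* Outside $I$ take $\mu=\dot W/x$, so that $\eta=0$.

For $y<y_a$ take $e=0$. Here

$$W=\psi\left[(A+x\xi_1)d-\varepsilon k_0\mathbf 1+bP\xi'\right].$$

For small $s$ and $\sigma$, we have $g\ge r/2$ and $\theta/2\le\dot\psi/\psi\le(1+\theta)/2$ on $x\le1$. Since $A$ is large, it follows that

$$\min\{\mu_j,\ W_j/x\}\ge\psi/x\ge x^{-(1-\theta)/2}\ge1. \tag{17}$$

The pair is therefore compatible. Also, $L_0W=\xi_1L_0(x\psi)\,d$ and $L_0(x\psi)=x(g\psi+\sigma^2\dot\psi)>0$. Thus $\xi\cdot D=-\xi_1^2L_0(x\psi)/(x\psi)\le0$.

For $y>y_b$ take $e=\bar u$. Here

$$W=w\bar u+\varphi\left[(A'+\ell\xi_1)d+bP\xi'\right].$$

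The bracket is positive, $\dot\varphi\le0$ and $\varphi\le1$. Hence $\mu_j\le k\bar u_j+\ell_1d_j<1$, and the pair is compatible. Also, $\bar ux+L_{\bar U}W=\xi_1L_{\bar U}(\ell\varphi)\,d$, where

$$L_{\bar U}(\ell\varphi)=\left[\left(g-\bar U-\tfrac12\sigma^2\right)\varphi+\sigma^2\dot\varphi\right]\dot\ell+\tfrac12\sigma^2\varphi\ddot\ell>0,$$

because $\dot\ell<0<\ddot\ell$. Again $\xi\cdot D\le0$.

*Step 4: conclusion.* Fix $s$ and $\sigma_0$ small enough for the preceding steps, with $\sigma_0^2\le r/4$. Lemma 4 gives an equilibrium, and Eq. (17) gives (i) with $\ln x_*=y_a-4$.

Let $H$ be smooth and positive, equal to $1/x$ on $(0,x_*]$ and constant beyond $2x_*$. Below $x_*$, the drift of $H(X)$ is $(\sigma^2-g)/X\le-rH/4$. The drift is therefore at most $C-rH/4$ everywhere, so $EH(X_t)$ is bounded. This bounds $E[1/X_t]$, and Fatou's lemma completes (ii). □

## 5. Summary and conclusion

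We have shown that sharing a linear fishery, with only the stock observed, moves the threshold for an infinite value of the last fish from $\rho$ to $\rho+\delta$. At or below the threshold, the value per fish is bounded in every equilibrium, and extinction is certain if $r>N\rho$. Above it, a fleet with overcapacity can conserve the stock when noise is small. Since $\delta$ depends on neither $\rho$ nor $\sigma$, patience and a nearly predictable environment cannot save a stock with $r\le\delta$.

The result also bears on catastrophic risk. A total collapse arriving at a constant hazard rate simply adds that rate to $\rho$. Suppose the sum lies in $[r-\delta,\ r/N)$. A sole owner would still stop fishing at low stocks, but every equilibrium of the commons fishes the stock toward zero while waiting for the catastrophe.

Some questions remain. Proposition 3 requires small noise, and $\sigma_0$ depends on the capacities, so the jump in $\delta$ at equal capacities describes the small-noise limit. When $r\le N\rho$, Proposition 1 bounds the value but does not settle survival. Mixed strategies, side payments and nonlinear profits are not covered.

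## Appendix A. The functions $w$, $\psi$ and $\varphi$

Put $\mathcal E_t=\exp(\sigma B_t-\sigma^2t/2)$. Under full effort, $X_t\le xe^{(r-\bar U)t}\mathcal E_t$. Thus $w(x)=E\int_0^\infty e^{-\rho t}X_t\,dt\le kx$, and the Feynman–Kac formula gives $L_{\bar U}w=-x$. Differentiating with respect to the initial stock gives

$$w'(x)=E\int_0^\infty\mathcal E_t\exp\left(\int_0^t\left(G'(X_{t'})-\bar U-\rho\right)dt'\right)dt\in(0,k].$$

By Fatou's lemma, $w'(x)\to k$ along any sequence with $x\to0$ and $\sigma$ convergent. This proves Eq. (8). In the units of Step 2, it also shows that $w'\to k$ uniformly for bounded $x$ as $(s,\sigma)\to(0,0)$.

The functions $\psi$ and $\varphi$ are the usual fundamental solutions for a one-dimensional diffusion (Borodin and Salminen, 2002, Chapter II). The function $q=-\dot\varphi/\varphi$ is finite and nonnegative everywhere, and it solves

$$\dot q=q^2+\frac{2}{\sigma^2}(vq-\rho),\qquad v=\bar U-g+\tfrac12\sigma^2.$$

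As $(s,\sigma)\to(0,0)$, $v\to\bar U-r$ uniformly for bounded $x$. Fix $\zeta>0$. If $q(y)\ge\nu+\zeta$, then $\dot q\ge q^2+c/\sigma^2$ on $[y,y+1]$ for some $c>0$, and $q$ explodes in that interval when $\sigma$ is small. If $q(y)\le\nu-\zeta$, then $\dot q\le\nu^2-c/\sigma^2$, and $q$ becomes negative. Both are impossible, so $q\to\nu$ uniformly for bounded $x$.

With $y$ reversed, $\dot\psi/\psi$ solves the same equation with $v=g-\sigma^2/2$. Hence $\dot\psi/\psi\to\theta$ uniformly for bounded $x$.

It follows that $\psi$, $\varphi$ and $w$ converge to $x^\theta$, $x^{-\nu}$ and $kx$ in $C^1(I)$. Their differential equations then show that $\sigma^2$ times each second derivative tends to zero uniformly on $I$. All three functions are $C^3$, because $g$ is $C^1$ on $(0,\infty)$.

## Appendix B. Proof of Lemma 5

*The function $\omega$.* We have

$$\mathcal R(kx)=akx,\quad\mathcal F(kx)=0,\qquad \mathcal R(kx^\theta)=0,\quad\mathcal F(kx^\theta)=x-\bar U\theta kx^\theta.$$

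The last expression is positive near $x=1$, because $\bar U>r$ implies $\bar U\theta k<1$. Convolve $k\max\{x^\theta,x\}$ in the variable $y$ with a smooth nonnegative kernel of small support, normalized to leave $e^y$ unchanged. Convolution commutes with $\mathcal R$ and $\mathcal F$. For a suitable $y_a<0$, the result $\omega$ therefore satisfies (c) on $[y_a,\infty)$. It is a multiple of $x^\theta$ near $(-\infty,y_a]$ and equals $kx$ for $y\ge1$.

*The functions $h^\pm$.* Since $r>\rho+\delta$, we can fix $m\in(\rho/(r-\delta),1)$. Note that $m>\theta$. By Eq. (9), we can then fix $k_1>k$ such that

$$k_1\bar u_j<1\ \text{ for all } j,\qquad k_1\left((\bar U-r)m+\rho\right)<1.$$

For large $A$, put $\hat x=(A/k_1)^{1/(1-m)}$ and $\hat y=\ln\hat x$. Define

$$h^\pm=(A\pm x)x^\theta\ \text{ for } y\le0,\qquad h^+=Ax^m,\quad h^-=A+kx\ \text{ for } 1\le y\le\hat y.$$

On $[0,1]$, interpolate smoothly with $\dot h^+/h^+\in(\theta,1)$ and $\dot h^-/h^-\in(0,\theta)$. This is possible for large $A$, because the endpoint derivatives and the total increments of $\ln h^\pm$ lie in these intervals.

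For large $A$, the function $h^+$ satisfies (d1) for $y\le1$ and (d3) on $[1,\hat y]$. The function $h^-$ satisfies (d1) for $y\le0$ and (d3) on $[0,1]$. It satisfies (d2) on $[1,\hat y]$, where $\mathcal Fh^-=-\rho A$.

The ratio $h^+/h^-$ exceeds one for $y\le0$ and increases on $[0,1]$. On $[1,\hat y]$, the difference $h^+-h^-$ is concave in $x$ and ends at $(k_1-k)\hat x-A>0$. Thus $h^+>h^-$ up to $\hat y$.

At $\hat y$, both functions satisfy (d2), by the choice of $k_1$. Write $h^\pm=kx+H^\pm x^{-\nu}$. Then

$$\mathcal Fh^\pm=-(\bar U-r)\dot H^\pm x^{-\nu},\qquad \dot h^\pm/x=k+(\dot H^\pm-\nu H^\pm)x^{-\nu-1}.$$

At $\hat y$ we have $H^+>H^->0$, $\dot H^+<0<\dot H^-$ and $\dot h^\pm/x\le k$. Over a short interval after $\hat y$, use a smooth cutoff to change $\dot H^\pm$ into $\mp\ell_1/x$, and keep these derivatives thereafter. Their signs do not change.

If the interval is short and $\ell_1$ is small, $H^+-H^-$ stays bounded away from zero and $\dot h^\pm/x$ stays below $k_1$. Hence (d2) holds for all $y\ge\hat y$. After the short interval, $H^\pm=A'\pm(\ell_0+\ell_1/x)$ with $\ell_0>0$. Any $y_b$ beyond that interval gives (b). □
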